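# A Short Proof of Convergence for Architecture Search with Stochastic Implicit Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The iDARTS method of Zhang et al. (2021) updates architecture parameters with a minibatch hypergradient in which a Neumann series is cut off at depth $K$. Its main theorem says that the expected norm of this estimator tends to zero. We give a short, self-contained proof consisting of three telescoping sums. The last sum, over cubes of expected gradient norms, replaces the crossing argument normally used to turn a lower limit into a limit. The printed theorem leaves $K$ unspecified, whereas its proof requires $K$ to be large relative to the current gradient. Some such requirement is unavoidable, because we show that the statement is false for every fixed finite $K$. Our proof covers the original requirement and also a stopping rule that needs no further assumption on the problem. It needs no smallness condition on the architecture learning rate, and it gives almost sure convergence as well.

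## 1. Introduction

Differentiable architecture search (DARTS; Liu et al., 2019) treats network design as a bi-level problem. The weights minimize a training loss, and the architecture minimizes the resulting validation loss. The derivative of the latter, called the hypergradient, involves an inverse Hessian, which is commonly replaced by a truncated Neumann series (Ghadimi & Wang, 2018; Lorraine et al., 2020). Zhang et al. (2021) apply this approximation to minibatches and name the method iDARTS. Their Theorem 2, set in the framework of Couellan & Wang (2016), asserts its convergence in expectation.

Their proof bounds the tail of the Neumann series, verifies unbiasedness through the inverse-Hessian formula, and derives a descent inequality for small learning rates. It ends by inferring $a_m\to0$ from $\sum\eta_ma_m<\infty$ and $\sum\eta_m=\infty$. These facts give only $\liminf a_m=0$, so a complete proof needs one more argument.

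Such arguments are known for gradient methods (Alber et al., 1998; Bertsekas & Tsitsiklis, 2000). The simplest versions we know are those of Mairal (2013, Lemma A.5), Orabona (2020) and Li & Milzarek (2022, Theorem 2.1). They assume that convergence fails, build two interlaced sequences of crossing times, and estimate the excursions between them to reach a contradiction. Bottou et al. (2018) instead assume additional smoothness of the squared gradient norm. Descent estimates for biased gradients are also standard (Ajalloeian & Stich, 2020; Louzi, 2024). Salehi et al. (2024) use such estimates to bound the best iterate of inexact stochastic bi-level methods.

This paper keeps the standard descent step and shortens what comes before and after it. Its contributions are as follows.

- We write the estimator as an exact minibatch gradient minus a single residual term. Unbiasedness of the untruncated estimator then reduces to linearity of differentiation.
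- We replace the crossing argument by the inequality $a^3-b^3\le3a^2(a-b)$ for $a,b\ge0$. This is a discrete form of the device in Tao's (1997) alternative to Barbălat's lemma; see also Farkas & Wegner (2016). No sequence lemma or martingale convergence theorem is invoked.
- We make the role of the depth explicit. Shaban et al. (2019) showed that fixed truncation can prevent convergence to a stationary point. We show that under the iDARTS hypotheses even the estimator need not vanish, and we determine exactly which nondecreasing depth schedules guarantee convergence.

## 2. Preliminaries: The Bi-level Problem

Let $w$ denote the weights and $\alpha$ the architecture parameters, both in Euclidean spaces. The training and validation losses are averages over minibatches:
$$\mathcal L_1=\frac1J\sum_{j=1}^J\mathcal L_1^j,\qquad \mathcal L_2=\frac1R\sum_{i=1}^R\mathcal L_2^i .$$
Each $\mathcal L_1^j$ is twice differentiable and each $\mathcal L_2^i$ is differentiable. Write $w^*(\alpha)$ for the minimizer of $\mathcal L_1(\cdot,\alpha)$. The outer objective is
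$$F=\frac1R\sum_{i=1}^RF_i,\qquad F_i(\alpha)=\mathcal L_2^i(w^*(\alpha),\alpha).\tag{1}$$

As in the proof of Zhang et al., all derivatives of the losses are evaluated at $(w^*(\alpha),\alpha)$. Put
$$H=\nabla^2_{ww}\mathcal L_1,\qquad B=\partial_\alpha\nabla_w\mathcal L_1,\qquad Z=\partial_\alpha w^*,$$
and define $H_j,B_j$ from $\mathcal L_1^j$ in the same way. Matrix norms are operator norms.

## 3. Hypergradient: The iDARTS Estimator

For minibatches $(i,j)$, inner learning rate $\gamma$ and depth $K\in\{0,1,\dots,\infty\}$, the estimator is
$$\hat g=\nabla_\alpha\mathcal L_2^i-\gamma B_j^\top\sum_{k=0}^KV_k,\qquad V_k=(I-\gamma H_j)^k\,\nabla_w\mathcal L_2^i.\tag{2}$$
Starting from a fixed $\alpha_1$, step $m$ draws $(i_m,j_m)$ uniformly and independently of the past. It evaluates (2) at $\alpha_m$ with depth $K_m$ and sets
$$\alpha_{m+1}=\alpha_m-\eta_m\hat g_m.\tag{3}$$
The learning rates $\eta_m>0$ are deterministic. The depth $K_m$ may be any function of the minibatches drawn so far, including the current pair.

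We write $\mathbb E_m$ for expectation conditional on the draws before step $m$, and put
$$g_m=\nabla F(\alpha_m),\qquad \tilde g_m=\mathbb E_m\hat g_m .$$

## 4. Convergence of the Stochastic Approximation

We work under the standing assumptions of Zhang et al.

**Assumption 1.** As a function of $(w,\alpha)$, the loss $\mathcal L_2$ is bounded below, is Lipschitz, and has a Lipschitz gradient.

**Assumption 2.** There are constants $\ell,\mu,C_B>0$ such that:

1. $\nabla_w\mathcal L_1$ is $\ell$-Lipschitz in $w$, and $H\succeq\mu I$ for all $\alpha$.
2. $w^*$ is Lipschitz and has a Lipschitz Jacobian.
3. $\|B\|\le C_B$ for all $\alpha$.

Zhang et al. state the strong convexity condition in their Theorem 1 and again after their Theorem 2. They word Assumption 1 one variable at a time. We state the joint form, which their Lemma 4 and their lower bound on $F$ rely on.

Throughout, $0<\gamma<1/\ell$ and $q=1-\gamma\mu\in(0,1)$. We let $C_w$ denote an upper bound on $\|\nabla_w\mathcal L_2\|$.

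### 4.1. The Neumann Approximation as a Telescoping Sum

The truncation error is determined by the first vector omitted from (2).

**Lemma 1.** *Suppose that Assumption 2 holds and that $\mathcal L_1^j=h+h_j$ with every $h_j$ linear in $(w,\alpha)$. Then, for finite $K$,*
$$\hat g=\nabla F_i-Z^\top V_{K+1},\qquad \|Z\|\le C_B/\mu,\qquad \|I-\gamma H\|\le q.\tag{4}$$
*For $K=\infty$ we have $\hat g=\nabla F_i$.*

### 4.2. Convergence of the Stochastic Hypergradient

We need the following regularity of the outer objective.

**Lemma 2.** *Under Assumptions 1 and 2, $\nabla F$ is bounded and is $L$-Lipschitz for some $L$.*

By Lemma 1, the noise $\varepsilon$ of Zhang et al., which they define through the untruncated estimator, equals $\nabla F-\nabla F_i$. The root mean square truncation error at step $m$ is
$$b_m=\big(\mathbb E_m\|\hat g_m-\nabla F_{i_m}(\alpha_m)\|^2\big)^{1/2}.$$
We call the depths *admissible* if there are a constant $P\in[0,1)$ and deterministic $\delta_m\ge0$ such that
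$$b_m\le\max\{P\|\tilde g_m\|,\ \delta_m\},\qquad \delta_m\to0,\qquad\sum_m\eta_m\delta_m^2<\infty.\tag{5}$$
Admissibility places no restriction on the problem, since finite admissible depths always exist (Corollary 2).

**Theorem 1.** *Suppose that:*

1. *Assumptions 1 and 2 hold, and $\gamma<1/\ell$.*
2. *For some $D>0$, $\frac1R\sum_i\|\nabla F_i-\nabla F\|^2\le D\|\nabla F\|^2$ at every $\alpha$.*
3. *$\sum_m\eta_m=\infty$ and $\sum_m\eta_m^2<\infty$.*
4. *$\mathcal L_1^j=h+h_j$, with every $h_j$ linear in $(w,\alpha)$.*

*Then, for any admissible depths,*
$$\lim_{m\to\infty}\mathbb E\|\hat g_m\|=0\qquad\text{and}\qquad\lim_{m\to\infty}\mathbb E\|\nabla F(\alpha_m)\|=0.\tag{6}$$

Conditions 1–4 are the four hypotheses of Theorem 2 of Zhang et al., and the first limit is its conclusion. Their further requirement that the $\eta_m$ be small enough is not needed. The proof is in Appendix A, followed by a remark showing that both norms also tend to zero almost surely.

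### 4.3. Choosing the Depth

In their proof, Zhang et al. choose $\gamma$ and the depth so that
$$\frac{C_BC_w}{\mu}\,q^{K_m+1}\le P\|\tilde g_m\|\tag{7}$$
with $P<1$, and they treat $P$ as a constant from then on. They also apply the noise condition to the truncated estimator, although it is stated for the untruncated one. The next corollary covers both readings of that condition.

**Corollary 1.** *Assume conditions 1, 3 and 4. Let $K_m$ be chosen before the draw at step $m$ and satisfy (7) with a constant $P<1$. Then (6) holds in each of the following cases.*

- *(a) Condition 2 holds, and $C_w$ bounds every $\|\nabla_w\mathcal L_2^i\|$.*
- *(b) The truncated estimator satisfies $\mathbb E_m\|\hat g_m-\tilde g_m\|^2\le D\max\{\|g_m\|^2,\|\tilde g_m\|^2\}$.*

Case (b) contains the setting of the original proof. Rule (7), however, involves a full-batch quantity and constants that are usually unknown. The following rules use decreasing tolerances instead, in the spirit of Pedregosa (2016).

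**Corollary 2.** *Under conditions 1–4, each of the following choices is admissible, so (6) holds.*

- *(a) $K_m$ is the least $K\ge0$ with $\|V_{K+1}\|^2\le\eta_m$. This depth is finite.*
- *(b) $K_m$ is deterministic and nondecreasing with $\sum_m\eta_mq^{2K_m}<\infty$, provided that $C_w$ bounds every $\|\nabla_w\mathcal L_2^i\|$.*

## 5. Examples

We now show that the requirements on the depth cannot be dropped. Take scalar $w$ and $\alpha$, one minibatch, any $\gamma\in(0,1)$, and
$$\mathcal L_1=\tfrac12(w-\alpha)^2,\qquad \mathcal L_2=f(\alpha)+\sin(w-\alpha),$$
where $f$ is bounded below and $f'$ is bounded and Lipschitz. Then $w^*(\alpha)=\alpha$ and $F=f$. Conditions 1, 2 and 4 hold with $\ell=\mu=C_B=C_w=1$, and (2) becomes
$$\hat g=f'(\alpha)-1+\gamma\sum_{k=0}^Kq^k=f'(\alpha)-q^{K+1}.\tag{8}$$

### 5.1. Fixed Depth

For $f=-\arctan$, equation (8) gives $|\hat g|>q^{K+1}$ at every $\alpha$. Hence, **if $K$ is read as a fixed finite number, Theorem 2 of Zhang et al. is false**, for every $K$ and all learning rates. In this example the ratio $q^{K+1}/|\tilde g_m|$ is below $1$ at every step. So the bound $P<1$ in (7) also has to be uniform in $m$.

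### 5.2. Growing Depth

Letting $K_m\to\infty$ is not enough either. The summability condition in Corollary 2(b) is sharp.

**Proposition 1.** *Let $\eta_m$ satisfy condition 3. Let $K_m$ be finite, deterministic and nondecreasing, with $\sum_m\eta_mq^{2K_m}=\infty$. Then there is an $f$ as above such that, starting from $\alpha_1=0$, we have $\hat g_m\le g_m\le-\frac14$ for infinitely many $m$.*

### 5.3. Unbounded Minibatch Gradients

The bound on individual minibatches in Corollary 1(a) is also needed. Keep $\mathcal L_1$ and use the two validation losses
$$\mathcal L_2^\pm=-\arctan\alpha\pm(1+\alpha^2)(w-\alpha).$$
Here $\mathcal L_2=F_\pm=-\arctan\alpha$. Conditions 1, 2 and 4 therefore hold, and $C_w=1$ bounds the full gradient in $w$. The estimator takes the two values
$$-(1+\alpha^2)^{-1}\mp q^{K+1}(1+\alpha^2).$$
Let $K_m$ be the least depth satisfying (7) with $P=\frac12$. Then $q^{K_m}(1+\alpha_m^2)>\frac12$, so $\mathbb E|\hat g_m|\ge q/2$ for all $m$. The stopping rule of Corollary 2(a) does give convergence on this problem.

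## 6. Conclusion

The convergence of iDARTS follows by telescoping the Neumann vectors, the objective values, and the cubes of the expected gradient norms. The argument covers the depth requirement of the original proof and a rule computable from the current minibatch. At fixed finite depth, the stated hypotheses do not imply convergence.

## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Alber, Ya. I., Iusem, A. N., and Solodov, M. V. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming*, 81, 1998.

Bertsekas, D. P. and Tsitsiklis, J. N. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10, 2000.

Bottou, L., Curtis, F. E., and Nocedal, J. Optimization methods for large-scale machine learning. *SIAM Review*, 60, 2018.

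Couellan, N. and Wang, W. On the convergence of stochastic bi-level gradient methods. *Optimization Online*, 2016.

Farkas, B. and Wegner, S.-A. Variations on Barbălat's lemma. *American Mathematical Monthly*, 123, 2016. arXiv:1411.1611.

Ghadimi, S. and Wang, M. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Li, X. and Milzarek, A. A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907, 2022.

Liu, H., Simonyan, K., and Yang, Y. DARTS: Differentiable architecture search. *ICLR*, 2019.

Lorraine, J., Vicol, P., and Duvenaud, D. Optimizing millions of hyperparameters by implicit differentiation. *AISTATS*, 2020.

Louzi, A. Stochastic gradient descent revisited. arXiv:2412.06070, 2024.

Mairal, J. Stochastic majorization-minimization algorithms for large-scale optimization. arXiv:1306.4650, 2013.

Orabona, F. Almost sure convergence of SGD on smooth non-convex functions. Blog post, 2020.

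Pedregosa, F. Hyperparameter optimization with approximate gradient. *ICML*, 2016.

Salehi, M. S., Mukherjee, S., Roberts, L., and Ehrhardt, M. J. Bilevel learning with inexact stochastic gradients. arXiv:2412.12049, 2024.

Shaban, A., Cheng, C.-A., Hatch, N., and Boots, B. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019. arXiv:1810.10667.

Tao, G. A simple alternative to the Barbălat lemma. *IEEE Transactions on Automatic Control*, 42(5):698, 1997.

Zhang, M., Su, S., Pan, S., Chang, X., Abbasnejad, E., and Haffari, R. iDARTS: Differentiable architecture search with stochastic implicit gradients. *ICML*, 2021. arXiv:2106.10784.

## A. Proofs

**Proof of Lemma 1.** Linear terms have no second derivatives, so $H_j=H$ and $B_j=B$. Differentiating $\nabla_w\mathcal L_1(w^*(\alpha),\alpha)=0$ gives $B=-HZ$. Hence
$$-\gamma B^\top V_k=Z^\top\gamma HV_k=Z^\top(V_k-V_{k+1}).$$
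Sum over $0\le k\le K$ and use the chain rule $\nabla F_i=\nabla_\alpha\mathcal L_2^i+Z^\top V_0$ to obtain the identity in (4). The two bounds follow from $B=-HZ$ and $\mu I\preceq H\preceq\ell I$. Since $q<1$, we have $V_K\to0$, which gives the case $K=\infty$. $\square$

**Proof of Lemma 2.** We have $\nabla F=\nabla_\alpha\mathcal L_2+Z^\top\nabla_w\mathcal L_2$. By the assumptions, each of $\nabla_\alpha\mathcal L_2$, $Z$ and $\nabla_w\mathcal L_2$ is a bounded Lipschitz function of $\alpha$. Sums and products of such functions are bounded and Lipschitz. $\square$

**Proof of Theorem 1.** Each $\alpha_m$ takes finitely many values, so all expectations below are finite.

*Step 1: two bounds on the estimator.* By (1), $\mathbb E_m\nabla F_{i_m}(\alpha_m)=g_m$, and so $\|\tilde g_m-g_m\|\le b_m$. By (5),
$$2\langle g_m,\tilde g_m\rangle=\|g_m\|^2+\|\tilde g_m\|^2-\|\tilde g_m-g_m\|^2\ge\|g_m\|^2-\delta_m^2.\tag{9}$$
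Condition (5) also gives $b_m\le P(\|g_m\|+b_m)+\delta_m$. The triangle inequality in $L^2$ and condition 2 therefore yield
$$\big(\mathbb E_m\|\hat g_m\|^2\big)^{1/2}\le(1+\sqrt D)\|g_m\|+b_m\le A(\|g_m\|+\delta_m),\tag{10}$$
where $A=1+\sqrt D+(1-P)^{-1}$. By Lemma 2, the right side is at most a constant $G$.

*Step 2: telescoping the objective.* Integrating the $L$-Lipschitz gradient along the step (3) gives
$$F(\alpha_{m+1})\le F(\alpha_m)-\eta_m\langle g_m,\hat g_m\rangle+\tfrac L2\eta_m^2\|\hat g_m\|^2.$$
Take expectations, insert (9) and (10), and sum. With $u_m=\mathbb E\|g_m\|$, we get
$$\sum_m\eta_mu_m^2\le\sum_m\eta_m\mathbb E\|g_m\|^2\le2\big(F(\alpha_1)-\inf F\big)+\sum_m\big(\eta_m\delta_m^2+LG^2\eta_m^2\big)<\infty.\tag{11}$$
Since $\sum_m\eta_m=\infty$, it follows that $\liminf u_n=0$.

*Step 3: telescoping the cubes.* We have $u_k-u_{k+1}\le L\,\mathbb E\|\alpha_{k+1}-\alpha_k\|\le LG\eta_k$. By convexity of $t^3$ on $[0,\infty)$,
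$$u_k^3-u_{k+1}^3\le3u_k^2(u_k-u_{k+1})\le3LG\,\eta_ku_k^2.$$
Sum over $m\le k<n$, and let $n\to\infty$ along a subsequence with $u_n\to0$. This gives
$$u_m^3\le3LG\sum_{k\ge m}\eta_ku_k^2 .$$
The right side is a tail of the convergent series (11), so $u_m\to0$. By (10), $\mathbb E\|\hat g_m\|\le A(u_m+\delta_m)\to0$. $\square$

**Remark (almost sure convergence).** Given the past, there are $RJ$ equally likely draws, so (10) implies
$$\|\hat g_m\|\le\sqrt{RJ}\,A(\|g_m\|+\delta_m)\le\sqrt{RJ}\,G .$$
By (11), $\sum_m\eta_m\|g_m\|^2<\infty$ almost surely. On each such path, Step 3 applies with $\|g_m\|$ in place of $u_m$ and $\sqrt{RJ}\,G$ in place of $G$. Thus $g_m\to0$ and $\hat g_m\to0$ almost surely.

**Proof of Corollary 1.** In case (a), (4) and (7) give $b_m\le P\|\tilde g_m\|$. Theorem 1 then applies with $\delta_m=0$.

In case (b), $K_m$ does not depend on the current draw, so we may average (4) over $i$:
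$$\|\tilde g_m-g_m\|=\|Z^\top(I-\gamma H)^{K_m+1}\nabla_w\mathcal L_2\|\le P\|\tilde g_m\|.$$
This gives (9) with $\delta_m=0$, and also $\|\tilde g_m\|\le\|g_m\|/(1-P)$. Consequently $(\mathbb E_m\|\hat g_m\|^2)^{1/2}\le A\|g_m\|$ with $A=(1+\sqrt D)/(1-P)$. These are the two conclusions of Step 1, and Steps 2 and 3 apply unchanged. $\square$

**Proof of Corollary 2.** In case (a), the depth is finite because $V_K\to0$. By (4), condition (5) holds with $\delta_m=(C_B/\mu)\sqrt{\eta_m}$.

In case (b), take $\delta_m=(C_BC_w/\mu)\,q^{K_m+1}$. Then $b_m\le\delta_m$ by (4), and $\sum_m\eta_m\delta_m^2<\infty$. Since $\delta_m$ is nonincreasing and $\sum_m\eta_m=\infty$, we also have $\delta_m\to0$. $\square$

**Proof of Proposition 1.** We construct a gentle slope that the bias makes the iterates climb, interrupted by infinitely many steep drops.

Put $\beta_m=q^{K_m+1}\in(0,1)$, $x_1=0$ and $x_{m+1}=x_m+\eta_m\beta_m/2$. Then $x_m\to\infty$. Let $\sigma$ equal $\beta_m/2$ on $[x_m,x_{m+1})$ and $0$ on $(-\infty,0)$, and define
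$$s(x)=\int_x^{x+1}\sigma(t)\,dt,\qquad S(x)=\int_{-\infty}^xs(t)\,dt .$$
The function $s$ is Lipschitz with $0\le s\le\frac12$. Since $\beta_m$ is nonincreasing, $s\le\beta_m/2$ on $[x_m,\infty)$. As $x\to\infty$, $S(x)$ increases to $\int\sigma=\frac14\sum_m\eta_m\beta_m^2=\infty$.

Choose points $y_n$, $n\ge1$, with $y_{n+1}\ge y_n+2$ and $S(y_n-1)\ge n$. Set
$$f(x)=S(x)-\sum_{n\ge1}\int_{-\infty}^x\max\{0,\,1-|t-y_n|\}\,dt .$$
Each integral is at most $1$, and if $n$ of them are nonzero then $S(x)\ge n$. Hence $f\ge0$. The integrands have nonoverlapping supports, so $f'$ is Lipschitz and $-1\le f'\le s$.

If $\alpha_m\ge x_m$, then (8) gives
$$\alpha_{m+1}-\alpha_m=\eta_m\big(\beta_m-f'(\alpha_m)\big)\in[\eta_m\beta_m/2,\ 2\eta_m].$$
By induction, $\alpha_m\ge x_m$ for all $m$. Thus $\alpha_m$ increases to infinity with increments tending to zero, and infinitely many iterates lie within $\frac14$ of some $y_n$. At each of them, $\hat g_m\le g_m=f'(\alpha_m)\le\frac12-\frac34=-\frac14$. $\square$
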